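# A Short Proof of the Generalization Bound for Bifurcation Detection by Homeomorphism Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of the generalization bound of Tang (2024) for learning a conjugacy to a linear system by regression with barrier terms. The proof consists of *one comparison of objective values* and *one sampling event* on a finite-dimensional function space. It also shows that both sampling terms of the bound can be dropped outside an event of exponentially small probability. Like the original argument, it uses the premise that the barrier vanishes at the comparison map. A planar example shows that the bound is false without this premise.

## 1. Introduction

A local bifurcation can be tested from trajectory data by searching for coordinates in which the data obey a reference linear model. Tang (2024) fits such coordinates by least squares, adding a Tikhonov term and a log-determinant barrier that keeps the Jacobian nonsingular. The main result of that paper (Theorem 6) bounds the population error of the learned map by the regularized error of a fixed comparison map, multiplied by the mean Jacobian determinant of the learned map, up to sampling terms.

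The original derivation passes through an intermediate theorem, three separate concentration estimates, and a limit in the barrier weight. It also leaves two steps open. Hoeffding's inequality for a fixed function is applied to the learned map, which depends on the sample. Moreover, the estimates produce the square of the mean determinant, whereas the theorem has its first power. The proof given here replaces this route by two observations, which also close both gaps.

- If the fitting error and the barrier are kept in the same inequality, a single finite barrier weight gives the required bound on the sample. No limit is needed.
- All losses and Jacobian determinants lie in one finite-dimensional function space. Concentration for a basis of this space therefore controls the learned map and the comparison map together. No intermediate theorem, covering number or complexity estimate is needed.

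The statement itself needs one clarification. Tang (2024) chooses the comparison map subject to a determinant constraint, asserts that the barrier then vanishes at it, and argues from that vanishing. The assertion is incorrect in general, and Section 4 shows that the theorem is false if only the determinant constraint is kept. We prove the theorem for *every* comparison map at which the barrier vanishes.

The regression problem builds on the matching of dynamical systems in Bollt et al. (2018). To our knowledge, Tang (2024) contains the only earlier argument for the bound. We take from it the idea of comparing objective values and the determinant estimate (4), both derived in full below. Comparing sample and population means on a whole finite-dimensional space is a standard device; see Cohen et al. (2013, Theorem 1) and the survey of Dai et al. (2026). Finite-data bounds for Koopman approximations likewise reduce to finitely many sample means (Nüske et al., 2023). The use of a finite weight is in the spirit of exact penalty methods (Han and Mangasarian, 1979), and letting a Tikhonov term absorb sampling error is familiar from ridge regression (Hsu et al., 2014).

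## 2. Preliminaries and Problem Settings

Let $S^t$ be the flow of a smooth system $\dot x=f_\alpha(x)$ in $\mathbb R^n$ at the parameter value under test. Fix a reference system $\dot y=Ay$, a sampling time $\tau$ and a horizon $P$, and put $\bar A=e^{A\tau}$. The candidate maps are $h_\Theta=\Theta^\top\varphi$, where $\Theta\in\mathbb R^{N\times n}$ and $\varphi$ is a vector of $N$ polynomials of degree at most $d$. Write $D_\Theta=\partial h_\Theta/\partial x$ and

$$
\ell_\Theta(x)=\frac1P\sum_{k=1}^P\big\|h_\Theta(S^{k\tau}x)-\bar A\,h_\Theta(S^{(k-1)\tau}x)\big\|^2,
\qquad v_\Theta(x)=\det D_\Theta(x).
$$

**Assumption 1.** *The $M$ initial states are independent draws from a distribution $\rho$ on a bounded set $\mathcal X$, and the sets $S^{k\tau}(\mathcal X)$, $1\le k\le P$, are bounded.*

The last condition is automatic when the flow acts on $\mathcal X$ or on all of $\mathbb R^n$. After discarding a null set, we may suppose that $\mathcal X$ lies in the support of $\rho$. We write $\mathbb E$ for the mean over $x\sim\rho$ and $\hat{\mathbb E}$ for the mean over the $M$ initial states.

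**Definition 1.** *The barrier of an $n\times n$ matrix $D$ is*

$$
b(D)=\max\{0,\,-\log\det(D+D^\top-I)\}\quad\text{if } D+D^\top\succ I,
$$

*and $b(D)=+\infty$ otherwise, as usual for the convex function $-\log\det$.*

For a regularization constant $\beta>0$ and a barrier weight $\mu>0$, let $\Theta_\mu$ minimize $J_\mu$, where

$$
2J_\mu(\Theta)=\hat{\mathbb E}\,\ell_\Theta+\beta\|\Theta\|_{\mathrm F}^2+2\mu\,\hat{\mathbb E}\,b(D_\Theta). \tag{1}
$$

The tuned weight $\mu_*$ is one that minimizes

$$
L_\mu=\frac{\big(\hat{\mathbb E}\,\ell_{\Theta_\mu}\big)^{1/2}}{\hat{\mathbb E}\,|v_{\Theta_\mu}|}. \tag{2}
$$

These are formulas (11) and (12) of Tang (2024). The subscript $*$ refers to $\mu_*$ and $\Theta_*=\Theta_{\mu_*}$. The subscript $\circ$ refers to the following comparison parameter.

**Assumption 2.** *The parameter $\Theta_\circ$ does not depend on the sample, and $b(D_\circ(x))=0$ for $\rho$-almost every $x$.*

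This is the premise stated after equation (21) of Tang (2024). It holds, for example, whenever $D_\circ+D_\circ^\top\succeq2I$. We do not require $\Theta_\circ$ to be optimal, nor the two systems to be conjugate. Throughout, we ignore the null event on which $b(D_\circ)\neq0$ at some initial state. Then $J_\mu$ is lower semicontinuous, strongly convex and finite at $\Theta_\circ$, so $\Theta_\mu$ exists and is unique. Put

$$
\epsilon_d^2=\mathbb E\,\ell_\circ,\qquad F_d=\sup_{\mathcal X}\ell_\circ,\qquad B=\epsilon_d^2+\beta\|\Theta_\circ\|_{\mathrm F}^2 .
$$

The only probabilistic tool is the following inequality.

**Fact 1 (Hoeffding, 1963).** *If $g$ is a fixed measurable function with $|g|\le1$, then $\Pr(|\hat{\mathbb E}g-\mathbb Eg|>t)\le2e^{-Mt^2/2}$ for every $t>0$.*

In this notation, Theorem 6 of Tang (2024) poses the following task.

**Problem 1.** *Show that, with probability at least $1-\delta$,*

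$$
\mathbb E\,\ell_*\le\Bigg[\epsilon_d^2+F_d\sqrt{\frac{\log(1/\delta)}{2M}}+\beta\|\Theta_\circ\|_{\mathrm F}^2\Bigg]\mathbb E|v_*|+\mathcal O\Bigg(\sqrt{\frac{\log(1/\delta)}{M}}\Bigg). \tag{3}
$$

All constants below may depend on the fixed data $(S,A,\tau,P,\varphi,\rho,\beta,\Theta_\circ)$, but not on $M$, $\delta$ or the sample.

## 3. Proposed Approach

### 3.1. Regularization and Barrier Terms

Suppose that $b(D)<\infty$. Since $D+D^\top\succ0$, every real eigenvalue of $D$ is positive. Expanding $(D-I)(D-I)^\top\succeq0$ gives $DD^\top\succeq D+D^\top-I\succ0$. Hence

$$
\det D>0\qquad\text{and}\qquad b(D)\ge-2\log\det D\ge2-2\det D. \tag{4}
$$

For any $\mu>0$, let $r$, $s$ and $w$ be the sample means of $\ell_\Theta$, $b(D_\Theta)$ and $v_\Theta$ at $\Theta=\Theta_\mu$. The inequality $J_\mu(\Theta_\mu)\le J_\mu(\Theta_\circ)$ reads

$$
r+\beta\|\Theta_\mu\|_{\mathrm F}^2+2\mu s\le\hat B:=\hat{\mathbb E}\,\ell_\circ+\beta\|\Theta_\circ\|_{\mathrm F}^2. \tag{5}
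$$

In particular $s$ is finite, so (4) gives $w>0$, $L_\mu^2=r/w^2$ and $s\ge2-2w\ge1-w^2$. As soon as $2\mu\ge\hat B$, it follows that

$$
r\le\hat B(1-s)\le\hat Bw^2 .
$$

Thus $L_*^2\le L_\mu^2\le\hat B$. At $\mu=\mu_*$, inequality (5) also gives $\hat{\mathbb E}\ell_*\le\hat B$. Together,

$$
\hat{\mathbb E}\,\ell_*\le\hat B\min\{1,(\hat{\mathbb E}v_*)^2\}\le\hat B\min\{1,\hat{\mathbb E}v_*\}. \tag{6}
$$

It remains to replace the sample means by population means.

### 3.2. A Single Sampling Event

Both $\ell_\Theta(x)$ and $v_\Theta(x)$ are polynomials in the entries of $\Theta$, with coefficients that are bounded continuous functions on $\mathcal X$. Let $\mathcal F$ be the span of these finitely many coefficients, so that $\ell_\Theta,v_\Theta\in\mathcal F$ for every $\Theta$. Choose a basis $g_1,\dots,g_K$ of $\mathcal F$ with $|g_j|\le1$. Since $\mathcal X$ lies in the support of $\rho$, the quantity $\mathbb E|g|$ is a norm on $\mathcal F$. By equivalence of norms, there is a constant $C$ such that $\sum_j|a_j|\le C\,\mathbb E|g|$ whenever $g=\sum_ja_jg_j$.

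For $\delta\in(0,1)$, put

$$
t=\sqrt{2K\log(2/\delta)/M},\qquad\eta=Ct .
$$

By Fact 1, the probability that $|\hat{\mathbb E}g_j-\mathbb Eg_j|>t$ for some $j$ is at most $2K(\delta/2)^K\le\delta$. By linearity, with probability at least $1-\delta$,

$$
|\hat{\mathbb E}g-\mathbb Eg|\le\eta\,\mathbb E|g|\qquad\text{for all }g\in\mathcal F. \tag{7}
$$

### 3.3. Generalization Loss

Since (7) holds for all $g$ at once, it applies to $\ell_*$, $\ell_\circ$ and $v_*$:

$$
(1-\eta)\,\mathbb E\ell_*\le\hat{\mathbb E}\ell_*,\qquad
\hat B\le(1+\eta)B,\qquad
0<\hat{\mathbb E}v_*\le(1+\eta)\,\mathbb E|v_*|. \tag{8}
$$

The loss is a quadratic form in $\Theta$ with bounded coefficients, so $\ell_\Theta\le\kappa\|\Theta\|_{\mathrm F}^2$ for some constant $\kappa>0$. By (5), $\ell_*\le G:=\kappa(F_d/\beta+\|\Theta_\circ\|_{\mathrm F}^2)$. Substituting (8) into (6) now yields

$$
\mathbb E\ell_*\le(1+\eta)B\min\{1,(1+\eta)\mathbb E|v_*|\}+G\eta\le B\,\mathbb E|v_*|+(2B+G)\eta,
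$$

because the minimum is at most $1$ and at most $\mathbb E|v_*|+\eta$. This completes the proof of the main result.

**Theorem 2.** *Under Assumptions 1 and 2, for every $M\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\mathbb E\,\ell_*\le\big[\epsilon_d^2+\beta\|\Theta_\circ\|_{\mathrm F}^2\big]\,\mathbb E|v_*|+(2B+G)\,C\sqrt{\frac{2K\log(2/\delta)}{M}} .
$$

For $\delta\le1/2$ we have $\log(2/\delta)\le2\log(1/\delta)$, so this is (3), even without the $F_d$ term in the bracket. The range $\delta>1/2$ is covered by a stronger conclusion that comes from the same inequalities.

Put $\gamma=1+\beta/\kappa>1$. Since $r\le\kappa\|\Theta_\mu\|_{\mathrm F}^2$, inequality (5) implies $\gamma r+2\mu s\le\hat B$. The argument of Section 3.1 therefore gives (6) with $\gamma\,\hat{\mathbb E}\ell_*$ on the left, and (8) turns this into

$$
\gamma(1-\eta)\,\mathbb E\ell_*\le(1+\eta)^3B\min\{1,(\mathbb E|v_*|)^2\}. \tag{9}
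$$

Fix $\eta_0>0$ so small that $(1+\eta_0)^3\le\gamma(1-\eta_0)$, and set $c=\eta_0^2/(2KC^2)$. The choice $\delta=2e^{-cM}$ makes $\eta=\eta_0$, and if this $\delta$ is at least $1$ there is nothing to prove. We obtain the following.

**Corollary 3.** *Under Assumptions 1 and 2, with probability at least $1-2e^{-cM}$,*

$$
\mathbb E\,\ell_*\le B\min\{1,(\mathbb E|v_*|)^2\}\le\big[\epsilon_d^2+\beta\|\Theta_\circ\|_{\mathrm F}^2\big]\,\mathbb E|v_*| .
$$

Once $M\ge(\log4)/c$, this gives (3) for $\delta>1/2$ with no remainder. For such $M$, the bound (3) thus holds with one constant for all $\delta\in(0,1)$, which settles Problem 1.

The companion results of Tang (2024) follow as well. By (2) and (8), $(1-\eta)\mathbb E\ell_*\le(1+\eta)^2L_*^2(\mathbb E|v_*|)^2$. Since $(1-3\eta)(1+\eta)^2\le1-\eta$, we get

$$
\mathbb E\ell_*\le L_*^2(\mathbb E|v_*|)^2+3G\eta,
$$

which is the bound of Theorem 4 there. Next suppose that $\|\bar A\|\le a<1$. The prediction errors $z_k=h_*(S^{k\tau}x)-\bar A^kh_*(x)$ satisfy $z_0=0$ and $z_k=\bar Az_{k-1}+e_k$, where the $e_k$ are the one-step residuals. The triangle inequality for sequences of length $P$ gives $\|z\|_2\le a\|z\|_2+\|e\|_2$. Hence each bound on $\mathbb E\ell_*$, multiplied by $(1-a)^{-2}$, also bounds the cumulative prediction error $\mathbb E\big[\frac1P\sum_{k=1}^P\|z_k\|^2\big]$.

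Finally, tuning entered the proof only through $L_*\le L_\mu$ for one weight $\mu\ge\hat B/2$. All conclusions therefore persist when $\mu$ is tuned over a finite grid that contains such a weight.

## 4. Case Study

Tang (2024) defines $\Theta_\circ$ as a minimizer of $\mathbb E\ell_\Theta$ subject to $|v_\Theta|\ge1$ almost everywhere. We show that this definition cannot stand in for Assumption 2.

Let $A=\mathrm{diag}(-2,-3)$ and $f_\alpha(x)=O_\alpha AO_\alpha^\top x$, where $O_\alpha$ is the planar rotation by the angle $\alpha$. All these systems are conjugate, so no bifurcation occurs. The nonresonance assumption of Tang (2024) also holds, because any sum of two or more eigenvalues is at most $-4$. Take $\alpha=\pi/2$, $\tau=\log2$, $P=1$, $\varphi=(1,x_1,x_2)^\top$, and $\rho$ uniform on $[-1,1]^2$. Then $S^\tau=\mathrm{diag}(1/8,1/4)$ and $\bar A=\mathrm{diag}(1/4,1/8)$. For $h(x)=Dx+u$, the residual is

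$$
h(S^\tau x)-\bar Ah(x)=\tfrac18(-D_{11}x_1,\;D_{22}x_2)^\top+(I-\bar A)u. \tag{10}
$$

Since $\mathbb Ex=0$ and $\mathbb Ex_i^2=1/3$, we have $\mathbb E\ell_\Theta\ge(D_{11}^2+D_{22}^2)/192$.

The map $x\mapsto O_{\pi/2}x$ has determinant $1$ and zero residual. Every minimizer $\Theta_\circ$ under the determinant constraint therefore has $\epsilon_d=F_d=0$. Fix any such minimizer, and choose $\beta>0$ so that $B=\beta\|\Theta_\circ\|_{\mathrm F}^2=1/192$.

Changing the signs of both off-diagonal entries of $D$ preserves (10), the Frobenius norm and the barrier. The objective $J_\mu$ is finite at the identity map and has a unique minimizer. That minimizer must then have $D=\mathrm{diag}(p,q)$, and $p,q>1/2$ because its barrier is finite. Consequently, for every sample and every $\mu>0$,

$$
\mathbb E\ell_{\Theta_\mu}-B\,\mathbb E|v_{\Theta_\mu}|\ge\frac{p^2+q^2-pq}{192}\ge\frac{pq}{192}>\frac1{768}.
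$$

For fixed $\delta$ and large $M$, this contradicts (3), however $\mu$ is tuned.

## 5. Conclusion

The generalization bound for homeomorphism learning follows from the objective comparison (5) and the sampling event (7). With a fixed positive regularization constant, the sampling terms disappear except on an event of exponentially small probability. The bound requires a comparison map at which the barrier vanishes. As the case study shows, a persistent fitting error can also come from a conjugacy that the barrier excludes, so it does not by itself establish a bifurcation.

## References

E. M. Bollt, Q. Li, F. Dietrich, and I. Kevrekidis. On matching, and even rectifying, dynamical systems through Koopman operator eigenfunctions. *SIAM Journal on Applied Dynamical Systems*, 17(2):1925–1960, 2018.

A. Cohen, M. A. Davenport, and D. Leviatan. On the stability and accuracy of least squares approximations. *Foundations of Computational Mathematics*, 13:819–834, 2013. Corrected version: arXiv:1111.4422.

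F. Dai, E. Kosov, and V. Temlyakov. A survey of sampling discretization of integral and uniform norms. arXiv:2603.02459, 2026.

S.-P. Han and O. L. Mangasarian. Exact penalty functions in nonlinear programming. *Mathematical Programming*, 17:251–269, 1979.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

D. Hsu, S. M. Kakade, and T. Zhang. Random design analysis of ridge regression. *Foundations of Computational Mathematics*, 14:569–600, 2014. arXiv:1106.2363.

F. Nüske, S. Peitz, F. Philipp, M. Schaller, and K. Worthmann. Finite-data error bounds for Koopman-based prediction and control. *Journal of Nonlinear Science*, 33:14, 2023. arXiv:2108.07102.

W. Tang. Data-driven bifurcation analysis via learning of homeomorphism. In *Proceedings of the 6th Annual Learning for Dynamics & Control Conference*, PMLR 242:1149–1160, 2024. Statement and equation numbers refer to arXiv:2312.06634.
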